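# Evolution Selects Level-k Rules in Large Random Polymatrix Games with Noisy Perception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rules for playing games evolve by exponential weights while an $n$-player polymatrix game, with $K$ strategies per player and independent Gaussian payoffs, is drawn each period. Players perceive the game with private noise and receive private payoff shocks, both arbitrarily small but fixed. A rule is any measurable function of what a player sees. It is shown that, if $n$ is large and the finite list of competing rules is rich enough, every surviving rule profile is close, on average over players, to level-$k$ play, with $k$ independent of $n$. Surviving play stays away from Nash equilibrium by a margin that depends only on $K$. With logit shocks of fixed normalized precision, as first $n$ and then $K$ tend to infinity, surviving play is unique and coincides with the noisy introspection model of Goeree and Holt.

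**Keywords** Rules, evolutionary dynamics, level-$k$ reasoning, noisy introspection, random games, global games. *JEL Classification* C72, C73, D83.

## 1 Introduction

An agent who meets a new game every period needs a rule that maps games to strategies. Germano (2004) lets such rules compete under an evolutionary dynamics and relates their fate to an *average game*, whose strategies are the rules. He closes by asking which rules are good across a wide range of games, and how they relate to actual cognition. His examples show why this is a puzzle. In random $2\times2$ games, the risk dominant Nash rule eliminates all the other rules on his list. Yet most subjects in the experiments he cites best reply to uniform play, or best reply to that reply. They use *level-$k$* rules.

We answer the question for large random games, without restricting the form of the rules. There are $n$ players with $K$ strategies each, and every pair plays a bimatrix game with independent Gaussian payoffs. Each player sees the entire game through private Gaussian noise and has private payoff shocks. Both disturbances are positive and are held fixed as $n$ grows. A rule may do anything with this information, such as computing an equilibrium of the perceived game, maximizing joint payoffs, or following a convention. Our results hold for every finite list of rules that contains a certain finite list of best replies, for all constant learning rates, and from every interior initial state.

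First, every surviving rule profile is approximately a level-$k$ profile (Theorem 1). On average over players, its play is close to what one obtains by starting from uniform play and taking noisy best replies and mixtures $k$ times. For large $n$ the error is at most $C^k\beta^{k^2}$ plus an arbitrarily small term. Here $\beta<1$ is the accuracy of perception and $C$ does not depend on $n$. Thus the uniform anchor and the bounded depth are both derived.

Second, surviving play is not close to Nash equilibrium (Theorem 2). For large $n$, the average gain from deviating exceeds, with high probability, a positive constant that depends only on $K$, however small the disturbances are.

Third, with logit shocks of normalized precision $\lambda$, and in the limit of large $n$ and then large $K$, only one behavior survives (Theorem 3). It is the noisy introspection model of Goeree and Holt (2004), with errors that grow by the factor $\beta^{-2}$ at each step of reasoning. If perception then becomes exact, this behavior approaches a logit response to itself if and only if $\lambda\le e^{-1/2}$.

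The paper relates to several lines of work. Level-$k$ models go back to Stahl and Wilson (1995) and Nagel (1995); see also Costa-Gomes, Crawford, and Broseta (2001) and Camerer, Ho, and Chong (2004). Goeree and Holt (2004) postulate geometrically growing errors and estimate them from experiments. Evolutionary studies such as Stahl (1993), Mohlin (2012), and Nax and Newton (2022) take a hierarchy of reasoning types as given. To our knowledge, the hierarchy has not previously been derived from selection among unstructured rules. Numerical work on learning across small random games includes Lensberg and Schenk-Hoppé (2021) and Condorelli and Furlan (2024).

Our average game is a global game. Carlsson and van Damme (1993) show that vanishing noise selects the risk dominant equilibrium of a $2\times2$ game; see Golden (2026) for recent work on larger games. We take the limits in the opposite order, and play is then far from every Nash equilibrium. The geometric damping of higher order expectations is familiar from linear models such as Morris and Shin (2002), where best replies form a contraction. Here they may be arbitrarily expansive. The number $e^{-1/2}$ is known from the physics analysis of learning in one fixed two-player random game, where it marks the loss of stability of the fixed point (Galla and Farmer (2013), Sanders, Farmer, and Galla (2018)).

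Several of our tools come from the theory of disordered systems. Lemma 2 is a cavity argument in the spirit of Chatterjee (2010). The resulting recursions for explicit iterations are those of Bayati and Montanari (2011) and Bolthausen (2014). The instability behind Theorem 2 is related to that in Sompolinsky, Crisanti, and Sommers (1988), and averages of replicas with equal overlaps are used by Subag (2018).

The new difficulty is that our iteration starts from arbitrary functions of the game, to which those recursions do not apply. Proposition 2 shows that repeated best replies remove the dependence that obstructs them. A Ramsey argument then handles rules that condition on irrelevant features of the game.

Section 2 sets up the model, Section 3 states and proves the results, and Section 4 concludes.

## 2 Framework and Preliminary Notions

There are $n$ players with $K\ge2$ strategies each. Put $N=nK$. Indices $a,b,c,d$ run over the $N$ player-strategy pairs, and $a\sim b$ means that $a$ and $b$ belong to the same player. For $x\in\mathbb R^N$, the block of player $i$ is $x^i\in\mathbb R^K$. Let $\Sigma=(\Delta_K)^n$ be the set of mixed strategy profiles and $\sigma_0$ the uniform profile.

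We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$$\langle x,y\rangle=\tfrac1n\,x\cdot y,\qquad |x|^2=\langle x,x\rangle .$$
On $\Sigma$ we have $1/K\le|x|^2\le1$ and $|x-\sigma_0|\le1$. Distances between profiles refer to $|\cdot|$.

Let $\mathcal M$ be the space of $N\times N$ matrices whose diagonal $K\times K$ blocks vanish. A random $G\in\mathcal M$ is *standard* if its other entries are independent $N(0,1)$ variables. We write $\bar G=G/\sqrt n$, and $\partial_{ab}$ for the derivative in the entry $(a,b)$, $a\not\sim b$.

A **game** consists of a standard matrix $\Gamma$ and shocks $\xi\in\mathbb R^N$. The payoff of player $i$ at $\sigma\in\Sigma$ is
$$\sigma^i\cdot\big((\bar\Gamma\sigma)^i+\xi^i\big).$$
The coordinates of $\xi$ are i.i.d., either centered normal or Gumbel, with scale $\tau>0$. Player $i$ observes $\xi^i$ and
$$G^i=\beta\Gamma+\sqrt{1-\beta^2}\,W^i,\qquad 0<\beta<1,$$
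where the $W^i$ are standard, and $\Gamma,\xi,W^1,\dots,W^n$ are independent. Unless stated otherwise, $K,\beta,\tau$ are fixed, limits are taken as $n\to\infty$, and constants $C$ do not depend on $n$.

A **rule** for player $i$ is a measurable map $r^i:\mathcal M\times\mathbb R^K\to\Delta_K$. The **behavior** of a rule profile $r$ is the map $x_r:\mathcal M\to\Sigma$ given by $x_r^i(\Gamma)=E[r^i(G^i,\xi^i)\mid\Gamma]$. For maps from $\mathcal M$ to $\mathbb R^N$ we use the norm $\|x\|_2=(E|x(\Gamma)|^2)^{1/2}$.

**Definition 1** *In the **average game**, the rule profile $r$ gives player $i$ the payoff $U^i(r^i,x_r)$, where*
$$U^i(r^i,x)=E\Big[r^i(G^i,\xi^i)\cdot\big((\bar\Gamma x(\Gamma))^i+\xi^i\big)\Big].$$

**Example 1.** The naive rule best replies to $\sigma_0$ in the perceived game. The altruistic rule plays its part of the profile that maximizes total perceived payoffs. A Nash rule plays its part of a selected equilibrium of the perceived game. All of these are admissible, and so is a rule that switches between them according to the sign of one perceived payoff.

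Let $R=\times_iR_i$ be a finite space of rule profiles. Each period, a game and the perceptions of it are drawn independently of the past. Let $\gamma_t^i(r)$ be the payoff of player $i$ in period $t$ under $r\in R$, extended multilinearly to mixtures. We use the dynamics of Germano (2004) with constant rates $\alpha^i>0$.

**Definition 2** *The **stochastic dynamics** on $R$ is*
$$\rho^i_{t+1}(r^i)\ \propto\ \rho^i_t(r^i)\exp\big(\alpha^i\gamma^i_t(r^i,\rho_t^{-i})\big).$$
*A profile $r$ **survives** if $\limsup_t\prod_i\rho^i_t(r^i)>0$.*

*For given $n$, **evolution enforces** a property of behaviors if there is a finite rule space $R^*$ such that the following holds. For every finite $R\supseteq R^*$, all rates $\alpha^i>0$ and every interior $\rho_0$, almost surely the behavior of every surviving profile has the property.*

Some profile always survives, since $R$ is finite. No finite expansion of the list of rules can overturn an enforced property.

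For $h\in\mathbb R^K$, let $\phi(h)\in\Delta_K$ be the law of the maximizing coordinate of $h+\xi^i$. This is the probit or logit response. It is smooth with bounded derivatives, and we denote its Lipschitz constant by $\ell$. Put $\phi_\theta(h)=E\phi(h+\theta\zeta)$, with $\zeta$ standard normal in $\mathbb R^K$. Both maps act on $\mathbb R^N$ block by block.

**Definition 3** *The only **scheme** of depth $0$ is the constant map $\sigma_0$. A scheme of depth $k$ is a finite convex combination of maps*
$$\Gamma\mapsto\phi_\theta\big(\kappa\,\bar\Gamma z(\Gamma)\big),\qquad \kappa,\theta\in[0,1],$$
*where $z$ is a scheme of depth $k-1$. The weights and parameters depend on neither $\Gamma$ nor $n$. The set of **level-$k$ profiles** of $\Gamma$ is*
$$\mathcal L_k(\Gamma)=\{z(\Gamma): z\text{ is a scheme of depth }k\}.$$

The set $\mathcal L_k(\Gamma)$ is convex, and taking $\kappa=0$ shows that it contains $\sigma_0$. All players in a scheme use the same parameters. The set is therefore small: by Lemma 1 below, its covering numbers are bounded independently of $n$ with high probability.

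We use the following standard Gaussian facts. For standard $G$,
$$P\big(\|\bar G\|>2\sqrt K+t\big)\le e^{-nt^2/2}.\tag{1}$$
Indeed, a full Gaussian matrix has expected norm at most $2\sqrt N$ (Davidson and Szarek (2001)). Deleting blocks preserves this bound by Jensen's inequality, and Gaussian concentration gives (1).

If $w$ is a standard normal vector and $V$ is a smooth vector field, then
$$E\|V-EV\|^2\le E\|\nabla V\|_F^2,\qquad E(w\cdot V-\operatorname{div}V)^2\le E\|V\|^2+E\|\nabla V\|_F^2 .\tag{2}$$
The first inequality is Poincaré's. For the second, see Nualart (2006, Proposition 1.3.1).

Finally, let $Tf(G)=Ef(\beta G+\sqrt{1-\beta^2}\,W)$, with $W$ standard. For $f$ of polynomial growth, $Tf$ is smooth and
$$\|\nabla Tf\|_F^2\le\frac{T(\|f\|^2)}{1-\beta^2}.\tag{3}$$
This follows from $\partial_{ab}Tf=\beta(1-\beta^2)^{-1/2}E[W_{ab}f]$ and Bessel's inequality. If $f$ is smooth with derivatives of polynomial growth, then also $\partial_{ab}Tf=\beta T\partial_{ab}f$.

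## 3 Surviving Rules

### 3.1 Iterated Best Replies

For measurable $x:\mathcal M\to\Sigma$, let $h_x$ be the image under $T$ of the map $\Gamma\mapsto\bar\Gamma x(\Gamma)$. The pair $(\Gamma,G^i)$ is exchangeable, so
$$U^i(r^i,x)=E\big[r^i(G^i,\xi^i)\cdot(h_x^i(G^i)+\xi^i)\big].$$
Hence best replies to $x$ are almost surely unique, and their behavior is
$$\mathcal Bx=T\phi(h_x).$$
Define
$$X_0=\{Tu:\ u:\mathcal M\to\Sigma\text{ measurable}\},\qquad X_{m+1}=\operatorname{conv}\mathcal B(X_m).$$
These sets are convex and decreasing, and $X_0$ contains all behaviors. The first step adapts the argument by which Germano (2004, Proposition 1) eliminates dominated rules.

**Proposition 1** *For all $n$, $m\ge1$ and $\epsilon>0$, evolution enforces that $x$ is within $\epsilon$ of $X_m$ in $\|\cdot\|_2$.*

*Proof.* By (3), the elements of $X_0$ are uniformly bounded and uniformly Lipschitz, so $X_0$ is totally bounded in $\|\cdot\|_2$. Also, $U^i(r^i,\cdot)$ is affine and Lipschitz, uniformly in $r^i$. Given $\delta>0$, the best replies to a sufficiently fine finite net of $X_0$ therefore include a $\delta$-best reply to every $x\in X_0$. Let $R_i^*$ consist of these rules.

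Differences of shocks have a bounded density. So the two largest coordinates of $h^i_x+\xi^i$ are within $g$ of each other with probability at most $Cg$. A $2\delta$-best reply thus puts expected weight at most $Cg+2\delta/g$ on strategies other than the maximizer. Given $\eta>0$, we can therefore choose $\delta$ so that every profile of $2\delta$-best replies to any $x\in X_0$ has behavior within $\eta$ of $\mathcal Bx$.

Let $R\supseteq R^*$ be finite. Let $x_t$ be the $\rho_t$-average behavior and $\bar x_t=\frac1t\sum_{s<t}x_s$. By the strong law for martingale differences with bounded variances, almost surely
$$\frac1t\sum_{s<t}\gamma^i_s(r^i,\rho_s^{-i})-U^i(r^i,\bar x_t)\to0\qquad\text{for all }i\text{ and }r^i\in R_i.$$
Thus the weight that $\rho_t^i$ gives to rules that are not $2\delta$-best replies to $\bar x_t$ tends to zero. It follows that $\limsup_t\|x_t-\mathcal B\bar x_t\|_2\le\eta$, and that each surviving $r$ satisfies $\|x_r-\mathcal B\bar x_t\|_2\le\eta$ for infinitely many $t$.

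By (1) and the Cauchy–Schwarz inequality,
$$\|\mathcal Bx-\mathcal Bx'\|_2^2\le\ell^2E\big[\|\bar\Gamma\|^2|x-x'|^2\big]\le C^2\|x-x'\|_2 .$$
Put $d_j=\limsup_t\operatorname{dist}(\bar x_t,X_j)$. Then $d_0=0$, and convexity of $X_{j+1}$ gives $d_{j+1}\le\eta+C\sqrt{d_j}$. A surviving behavior is within $\eta+C\sqrt{d_{m-1}}$ of $X_m$. This is less than $\epsilon$ if $\eta$ is small. $\square$

Call a sequence $x=(x_n)$ **deep** if $x_n\in X_{m_n}$ in the $n$-player environment and $m_n\to\infty$. We usually omit the index $n$. A limit that holds along every deep sequence holds uniformly over $X_{m_n}$, since one can choose a nearly worst element for each $n$.

The central quantity is the **feedback** of a smooth map $x:\mathcal M\to\Sigma$,
$$(Ox)_a=\frac1{\sqrt n}\sum_{b\not\sim a}\partial_{ab}x_b .$$
It measures how far the other players lean toward the strategies that benefit $a$. In statistical physics it would be called an Onsager term. Gaussian integration by parts gives
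$$h_x(G)=\beta\,\bar G\,Tx(G)+(1-\beta^2)\,T(Ox)(G).\tag{4}$$
Call a sequence of smooth maps $x:\mathcal M\to\Sigma$ **regular** if $E\|\nabla x\|_F^2\le Cn$ and $\|Ox\|_2\to0$.

**Example 2.** The naive map $\phi(\bar\Gamma\sigma_0)$ has zero feedback. The altruistic map $\phi(\bar\Gamma^{\mathsf T}\sigma_0)$ has $(Ox)_a=\frac1{Kn}\sum_{b\not\sim a}D_{bb}$, where $D$ is the Jacobian of $\phi$ at $\bar\Gamma^{\mathsf T}\sigma_0$. This converges to a positive constant. So smoothness alone does not give regularity.

**Proposition 2** *If $x$ is deep, then $x$ and $Tx$ are regular.*

*Proof.* Both maps lie in $X_0$, and (3) gives $\|\nabla x\|_F^2\le n/(1-\beta^2)$ on $X_0$. Also $O(Tx)=\beta T(Ox)$. It therefore suffices to prove that, for each fixed $k$,
$$\limsup_n\ \sup_{x\in X_k}\|Ox\|_2\le\sqrt{\frac K{1-\beta^2}}\ \big(4\ell\sqrt K\big)^k\,\beta^{(k^2-1)/2},\tag{5}$$
because the right side tends to zero as $k\to\infty$.

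*Step 1: expanding the derivative.* Let $G_0$ be standard and $G_{t+1}=\beta G_t+\sqrt{1-\beta^2}\,W_{t+1}$, with independent standard $W_t$. Write $E_0=E[\,\cdot\mid G_0]$. For $x'\in X_0$, let $D$ be the Jacobian of $\phi$ at $h_{x'}(G_1)$. With $e_a$ the $a$th unit vector, the chain rule gives
$$\partial_{ab}\mathcal Bx'(G_0)=\beta^2E_0\Big[D\big(\bar G_2\,\partial_{ab}x'(G_2)+n^{-1/2}e_a\,x'_b(G_2)\big)\Big].$$
Iterate this $k$ times. For $x\in X_k$, the derivative $\partial_{ab}x(G_0)$ is a convex combination, with weights independent of $a,b,G_0$, of expressions
$$\beta^{2k}E_0\big[\Pi_k\,\partial_{ab}x_k(G_{2k})\big]+\frac1{\sqrt n}\sum_{j=1}^k\beta^{2j}E_0\big[\Pi_{j-1}D_je_a\,x_{j,b}(G_{2j})\big].\tag{6}$$
Here $x_1,\dots,x_k\in X_0$, $D_j$ is the Jacobian of $\phi$ at $h_{x_j}(G_{2j-1})$, and
$$\Pi_0=I,\qquad \Pi_j=D_1\bar G_2D_2\bar G_4\cdots D_j\bar G_{2j}.$$
Each $D_j$ is block diagonal, with $\|D_j\|\le\ell$. All bounds below are uniform in $x_1,\dots,x_k$.

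For any matrix $J$ and any $w\in\Sigma$,
$$\frac1n\Big|\sum_{b\not\sim a}J_{ba}w_b\Big|\le\frac{\|J\|}{\sqrt n}.\tag{7}$$
So the sum over $j$ in (6) contributes at most $C/\sqrt n$ to $\|Ox\|_2$.

Write $E'=E[\,\cdot\mid G_0,G_{2k}]$. The first term of (6) contributes to $(Ox)_a$ the amount
$$V_a=\beta^{2k}n^{-1/2}E_0\sum_{b\not\sim a}\sum_c(E'\Pi_k)_{bc}\,\partial_{ab}x_{k,c}(G_{2k}).$$
By the Cauchy–Schwarz inequality and the gradient bound,
$$E|V|^2\le\frac{E\|E'\Pi_k\|_F^2}{n(1-\beta^2)}.\tag{8}$$

*Step 2: conditioning on both ends of the chain.* Write $\bar G_t=M_t+n^{-1/2}\tilde G_t$, where
$$M_t=E'\bar G_t=\beta^t\frac{1-\beta^{4k-2t}}{1-\beta^{4k}}\,\bar G_0+\beta^{2k-t}\frac{1-\beta^{2t}}{1-\beta^{4k}}\,\bar G_{2k}.$$
The family $(\tilde G_t)$ is centered Gaussian and independent of $(G_0,G_{2k})$. Its entries at different positions are independent, and its covariances are at most $1$ in absolute value.

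Let $\Pi^*=D_1M_2\cdots D_kM_{2k}$. Since $\sum_{j\le k}2\min(j,k-j)\ge(k^2-1)/2$,
$$\|\Pi^*\|_F\le\sqrt N\,\ell^k\beta^{(k^2-1)/2}\big(\|\bar G_0\|+\|\bar G_{2k}\|\big)^k.\tag{9}$$
By (1), (8) and (9), the bound (5) follows once we show that
$$E\|E'(\Pi_k-\Pi^*)\|_F^2\le C.\tag{10}$$

*Step 3: proof of (10).* By telescoping, $\Pi_k-\Pi^*$ is a sum of $k$ terms $n^{-1/2}P\tilde G_{2j}Q$, where
$$P=D_1M_2\cdots M_{2j-2}D_j,\qquad Q=D_{j+1}\bar G_{2j+2}\cdots D_k\bar G_{2k}.$$
Fix the two ends of the chain, and test one such term against a matrix $A$ with $\|A\|_F=1$. The result is
$$n^{-1/2}\sum_{a\not\sim b}E'\big[\tilde G_{2j,ab}\,(QA^{\mathsf T}P)_{ba}\big].$$
Integration by parts turns this into a combination, with coefficients at most $1$ in absolute value, of the terms
$$E'\Big[n^{-1/2}\sum_{a\not\sim b}\frac{\partial(QA^{\mathsf T}P)_{ba}}{\partial G_{t,ab}}\Big],\qquad 0<t<2k.\tag{11}$$
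At most one factor $F$ of the product depends on $G_t$. Write $QA^{\mathsf T}P=JFJ'$. Then $\|J\|,\|J'\|\le\Lambda$, where $\Lambda=C(1+\sum_{s\le2k}\|\bar G_s\|)^k$. Whichever of $J,J'$ contains $A^{\mathsf T}$ also has Frobenius norm at most $\Lambda$.

If $F=\bar G_t$, the bracket in (11) equals $n^{-1}\sum_{a\not\sim b}J_{ba}J'_{ba}$. Its absolute value is at most
$$n^{-1}\|J\|_F\|J'\|_F\le n^{-1}\sqrt N\Lambda^2.$$

If $F=D_l$, the Cauchy–Schwarz inequality, first in $(a,b)$ and then in $(c,d)$, bounds the absolute value of the bracket by
$$n^{-1/2}\sum_{c\sim d}\|J_{\cdot c}\|\,\|J'_{d\cdot}\|\,\|\nabla(D_l)_{cd}\|\le n^{-1/2}\sqrt K\,\Lambda^2\,\|\nabla D_l\|_F .$$
The second derivatives of $\phi$ are bounded, so (3) gives
$$\|\nabla D_l\|_F^2\le C\|\nabla h_{x_l}\|_F^2\le Cn\,E\big[\|\bar G_{2l}\|^2\mid G_{2l-1}\big].$$

In both cases the bracket is bounded by a random variable that does not depend on $A$ and, by (1), has second moment at most $C$. Taking the supremum over $A$ proves (10). $\square$

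### 3.2 Level-k Rules

We need two lemmas.

**Lemma 1** *(a) Every scheme is regular.*

*(b) For all $k$ and $\eta>0$ there is a finite list of schemes of depth $k$, independent of $n$, whose values are $\eta$-dense in $\mathcal L_k(\Gamma)$ whenever $\|\bar\Gamma\|\le3\sqrt K$.*

*Proof.* (a) By the chain rule and induction on the depth $k$, $\partial_{ab}z$ is a fixed finite sum of terms $n^{-1/2}Je_aw_b$. Here $w\in\Sigma$ and $J$ do not depend on $a,b$, and $\|J\|\le C(1+\|\bar\Gamma\|)^k$. For each term, the sum over $a,b$ of the squared norms is at most $N\|J\|^2$, and the contribution to $(Oz)_a$ is bounded by (7). Now use (1).

(b) When $\|\bar\Gamma\|\le3\sqrt K$, the map $(\kappa,\theta,z)\mapsto\phi_\theta(\kappa\bar\Gamma z)$ is Lipschitz on $[0,1]^2\times\Sigma$, uniformly in $n$. Use induction on $k$, discretizing first $\kappa,\theta$ and then the weights of the resulting finite convex hull. $\square$

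The second lemma says that payoffs against regular maps look Gaussian across players. Their covariance may be random.

**Lemma 2** *Let $G^1,\dots,G^L$ be jointly Gaussian standard matrices, not necessarily distinct. Suppose that entries at different positions are independent, and that $E[G^p_{ab}G^{p'}_{ab}]=c_{pp'}$ does not depend on $a,b,n$. Let $y^1,\dots,y^L$ be regular, and put*
$$Y^l=y^l(G^l),\qquad H_i=\big((\bar G^pY^l)^i\big)_{p,l\le L}.$$
*Let $\nu$ be the random law of centered Gaussian vectors $(Z^{pl})$ with*
$$\operatorname{Cov}(Z^{pl},Z^{p'l'})=c_{pp'}\langle Y^l,Y^{l'}\rangle I_K.$$
*Then the bounded-Lipschitz distance between $\nu$ and the empirical law of $H_1,\dots,H_n$ tends to zero in probability.*

*Proof.* Write each $G^p$ as a linear combination, with a coefficient vector of unit length, of $L$ independent standard matrices. Let $w_i$ collect player $i$'s rows in these matrices, and put $s_i=\sum_lE\|\nabla_{w_i}Y^l\|_F^2$. Regularity gives $\sum_is_i\le Cn$.

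Fix $i\ne j$. Let $E_{ij}$ denote integration over $(w_i,w_j)$, and put $\hat Y^l=E_{ij}Y^l$. The first inequality in (2) gives
$$E\|Y^l-\hat Y^l\|^2\le s_i+s_j.\tag{12}$$
For an index $a$ of player $i$ or $j$, apply the second inequality in (2) to the Gaussian variables in row $a$. Since $\hat Y^l$ does not depend on them,
$$E\Big(\big(\bar G^p(Y^l-\hat Y^l)\big)_a-c_{pl}\,(Oy^l)_a(G^l)\Big)^2\le\frac{2(s_i+s_j)}n.\tag{13}$$
Define $\hat H_i,\hat H_j$ with $\hat Y$ in place of $Y$. Under $E_{ij}$ they are independent centered Gaussian vectors. Their covariances are within $1/n$ of $c_{pp'}\langle\hat Y^l,\hat Y^{l'}\rangle I_K$.

For bounded Lipschitz $f$, put $\Delta_i=f(H_i)-\nu(f)$ and $\hat\Delta_i=f(\hat H_i)-E_{ij}f(\hat H_i)$. Then $E[\hat\Delta_i\hat\Delta_j]=0$. A Gaussian integral of $f$ is uniformly continuous in the covariance on bounded sets. So (12), (13) and $\|Oy^l\|_2\to0$ imply that the average over pairs $(i,j)$ of $E|\Delta_i-\hat\Delta_i|$ tends to zero. Hence $E(\frac1n\sum_i\Delta_i)^2\to0$.

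Finally, $\frac1n\sum_i\|H_i\|^2$ is bounded in mean by (1), and $\nu$ has bounded second moments. By the Arzelà–Ascoli theorem, finitely many test functions therefore suffice for any given accuracy. $\square$

**Theorem 1** *Fix $K\ge2$, $\beta\in(0,1)$ and $\tau>0$, and put $C_0=3K/\sqrt{1-\beta^2}$. For every $k\ge1$ and $\epsilon>0$, and all sufficiently large $n$, evolution enforces*
$$E\operatorname{dist}\big(x(\Gamma),\mathcal L_k(\Gamma)\big)\le C_0^k\beta^{k^2}+\epsilon .$$

*Proof.* The left side is 1-Lipschitz in $x$ for $\|\cdot\|_2$. By Proposition 1 with $m=n$, it suffices to show that every deep $x$ satisfies
$$\limsup_nE\operatorname{dist}(x(\Gamma),\mathcal L_k(\Gamma))\le C_0^k\beta^{k^2}.\tag{14}$$

Call $u=\phi(h_x)$ a *deep reply* if $x$ is deep. For $t\ge1$, call the matrices
$$G^p=s\Gamma+\sqrt{1-s^2}\,W^p,\qquad s=\beta^t,\quad p=1,2,\dots,$$
*$t$-replicas*, where the $W^p$ are standard and independent of each other and of $\Gamma$. For a finite index set $S$, let $u^S$ be the average of $u(G^p)$ over $p\in S$. Define
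$$e(t,0)=1,\qquad e(t,k)=C_0\beta^t\,e(t+2,k-1),$$
so that $e(1,k)=C_0^k\beta^{k^2}$.

*Claim.* For all $k\ge0$, $t\ge1$ and $\epsilon>e(t,k)$, there is $L_0$ such that, for $t$-replicas, every deep reply $u$, and every fixed $S$ with $\#S\ge L_0$,
$$P\big(\operatorname{dist}(u^S,\mathcal L_k(\Gamma))>\epsilon\big)\to0.$$

The claim implies (14). Indeed, a deep $x$ is a convex combination of maps $Tu$ with $u$ a deep reply, and $Tu(\Gamma)=E[u^S\mid\Gamma]$ for 1-replicas. The distance to $\mathcal L_k(\Gamma)$ is bounded and convex, so Jensen's inequality applies.

We prove the claim by induction on $k$. It is trivial for $k=0$. For $k\ge1$, choose $\epsilon'>e(t+2,k-1)$ and $\delta>0$ with $C_0s\epsilon'+2\delta<\epsilon$. Let $u=\phi(h_x)$ be a deep reply, and put $y=Tx$ and $Y^p=y(G^p)$. By Proposition 2 and (4), $y$ is regular and
$$|u(G^p)-\phi(\beta\bar G^pY^p)|\to0\quad\text{in probability}.\tag{15}$$

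*Step 1: averaged beliefs are of level $k-1$.* The map $y$ is a convex combination of maps $T^2u'$, with $u'$ a deep reply. Moreover, $(T^2u')^S$ is the conditional expectation, given $\Gamma$ and the $G^p$, of an average of $u'$ over $(t+2)$-replicas. Apply the induction hypothesis with a tolerance strictly between $e(t+2,k-1)$ and $\epsilon'$, and then Jensen's inequality. We obtain $L_1$, independent of $u$, such that
$$P\big(\operatorname{dist}(y^S,\mathcal L_{k-1}(\Gamma))>\epsilon'\big)\to0\qquad\text{whenever }\#S\ge L_1.\tag{16}$$

*Step 2: homogeneous sets.* Let $\#S=L\ge2$. Let $v$ be the mean of the numbers $|Y^p|^2$, $p\in S$, and let $q$ be the mean of the numbers $\langle Y^p,Y^{p'}\rangle$, $p\ne p'\in S$. Then $0\le q\le v$ and $1/K\le v\le1$. Call $S$ *$\eta$-homogeneous* if each of these numbers is within $\eta$ of its mean. Put
$$\theta=\beta\sqrt{v-s^2q}\ \in\ \Big[\beta\sqrt{(1-\beta^2)/K},\ 1\Big].$$
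We show that $L\ge L_1$ and $\eta>0$ can be chosen, independently of $u$, so that with probability tending to one
$$S\text{ is }\eta\text{-homogeneous}\ \Longrightarrow\ |u^S-\phi_\theta(\beta s\,\bar\Gamma y^S)|\le\delta.\tag{17}$$

Apply (15) and Lemma 2. The relevant test functions are bounded and Lipschitz uniformly in $\theta$. Up to an error that vanishes in probability, the squared distance in (17) therefore equals
$$E_Z\Big\|\frac1L\sum_{p\in S}\phi(\beta Z^p)-\phi_\theta(\beta sZ^0)\Big\|^2,\tag{18}$$
where the Gaussian vectors $Z^p$ and $Z^0$ stand for $(\bar G^pY^p)^i$ and $(\bar\Gamma y^S)^i$. Their covariances are multiples of $I_K$. If $S$ is $\eta$-homogeneous, the multiples are, up to errors of at most $\eta+1/L$,
$$\operatorname{Var}Z^p=v,\quad\operatorname{Cov}(Z^p,Z^{p'})=s^2q,\quad\operatorname{Var}Z^0=q,\quad\operatorname{Cov}(Z^0,Z^p)=sq.$$

If there were no errors, we could write $Z^p=sZ^0+\sqrt{v-s^2q}\,\zeta^p$ with independent standard normal $\zeta^p$. Given $Z^0$, the vectors $\phi(\beta Z^p)$ would be independent with mean $\phi_\theta(\beta sZ^0)$, so (18) would be at most $1/L$.

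To allow for the errors, expand the square in (18). The coefficients have total absolute value $4$. Each term involves at most two of the Gaussian vectors and is uniformly continuous in their covariance, uniformly in $\theta$. This gives (17) for large $L$ and small $\eta$.

The Jacobian of $\phi_\theta$ at $h$ is $\theta^{-1}E[\phi(h+\theta\zeta)\zeta^{\mathsf T}]$, whose norm is at most $1/\theta$. So when $\|\bar\Gamma\|\le3\sqrt K$, the map $z\mapsto\phi_\theta(\beta s\bar\Gamma z)$ is $C_0s$-Lipschitz. It sends $\mathcal L_{k-1}(\Gamma)$ into $\mathcal L_k(\Gamma)$. By (1), (16) and (17), with probability tending to one,
$$S\text{ is }\eta\text{-homogeneous}\ \Longrightarrow\ \operatorname{dist}(u^S,\mathcal L_k(\Gamma))\le C_0s\epsilon'+\delta.\tag{19}$$

*Step 3: arbitrary sets.* Partition $[0,1]$ into finitely many intervals of length at most $\eta$. Color each index $p$ by the interval containing $|Y^p|^2$, and each pair by the interval containing $\langle Y^p,Y^{p'}\rangle$. By the pigeonhole principle and Ramsey's theorem, there is $M=M(L,\eta)$ such that any $M$ indices contain an $\eta$-homogeneous set of size $L$.

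Let $S'$ be fixed, with $\#S'\ge M/\delta$. In every realization, $S'$ splits into homogeneous sets of size $L$ and fewer than $M$ remaining indices. With probability tending to one, (19) holds for all the finitely many $L$-subsets of $S'$ at once. Each remaining $u(G^p)$ is within distance $1$ of $\sigma_0\in\mathcal L_k(\Gamma)$. By convexity,
$$\operatorname{dist}(u^{S'},\mathcal L_k(\Gamma))\le C_0s\epsilon'+2\delta<\epsilon .$$
This proves the claim. $\square$

The bound in Theorem 1 tends to zero as $k\to\infty$ and does not involve $\tau$. The approximating scheme may vary with the game. By Lemma 1(b), however, it can be taken from a finite list that does not grow with $n$.

### 3.3 Nash Equilibria

For $z\in\Sigma$, define the average gain from deviating in the game without shocks,
$$\operatorname{reg}(z,\Gamma)=\frac1n\sum_i\Big(\max(\bar\Gamma z)^i-z^i\cdot(\bar\Gamma z)^i\Big),$$
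where $\max$ denotes the largest coordinate. It vanishes exactly at the Nash equilibria of that game, and it is $3\|\bar\Gamma\|$-Lipschitz in $z$.

**Theorem 2** *For each $K\ge2$ there is $c_K>0$ with the following property. For all $\beta\in(0,1)$, $\tau>0$ and $\epsilon>0$, and all sufficiently large $n$, evolution enforces*
$$P\big(\operatorname{reg}(x(\Gamma),\Gamma)\ge c_K\big)\ge1-\epsilon.$$

*Proof.* It suffices to find $c_K$ such that every scheme $z$ satisfies
$$\operatorname{reg}(z(\Gamma),\Gamma)\ge4c_K-o_P(1).\tag{20}$$
Indeed, Lemma 1(b) then shows that, for each $k$, we have $\operatorname{reg}\ge2c_K$ on all of $\mathcal L_k(\Gamma)$ with probability tending to one. Theorem 1 with $k$ large, (1) and Markov's inequality finish the proof.

Let $G,G'$ be standard with entrywise correlation $s\in[0,1]$. For schemes $z,z'$, the overlap $\langle z(G),z'(G')\rangle$ converges in probability to a constant $q_{zz'}(s)$, which is continuous in $s$ and equals $1/K$ at $s=0$. This is clear if either scheme is $\sigma_0$. It follows in general by induction and Lemma 2, since
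$$\big\langle\phi_\theta(\kappa\bar Gz(G)),\,\phi_{\theta'}(\kappa'\bar G'z'(G'))\big\rangle\to E\big[\phi_\theta(\kappa Z)\cdot\phi_{\theta'}(\kappa'Z')\big],$$
where $Z,Z'$ have coordinatewise variances $q_{zz}(1),q_{z'z'}(1)$ and covariance $s\,q_{zz'}(s)$.

Fix $z$, and put $q=q_{zz}$ and $v=q(1)\ge1/K$. By Lemma 2, the average weight that $z^i$ puts outside player $i$'s best reply to $z$ converges in probability to a constant $\delta$. Here we use that ties have probability zero under the limiting Gaussian law.

Let $\chi(c)$ be the probability that two standard normal vectors in $\mathbb R^K$, with coordinatewise correlation $c\in[0,1]$, have the same maximizing coordinate. The overlap of the best reply profiles to $z(G)$ and $z(G')$ tends to $\chi(sq(s)/v)$. Replacing both profiles by these best replies changes the limiting overlap by at most $2\delta$. Thus
$$|q(s)-\chi(sq(s)/v)|\le2\delta\qquad\text{for all }s\in[0,1].\tag{21}$$
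In particular, $v\ge1-2\delta$.

Next,
$$\chi(c)\le1-4^{-K}\sqrt{1-c}.\tag{22}$$
To see this, note that $Z_1-Z_2$ and $Z_1'-Z_2'$ have opposite signs with probability $\arccos(c)/\pi\ge\sqrt{2(1-c)}/\pi$. Independently, with probability at least $4^{1-K}$, both $Z_1+Z_2$ and $Z'_1+Z'_2$ are positive and all remaining coordinates are negative. When both events occur, the maximizers differ.

Put $\eta=16^{-K}/4$, and suppose $\delta\le1/8$. Then $q(0)=1/K\le(1-\eta)v\le q(1)$, so $q(s)=(1-\eta)v$ for some $s$. By (21) and (22),
$$1-\eta-2\delta\le q(s)\le1-4^{-K}\sqrt\eta+2\delta=1-2\eta+2\delta .$$
Hence, in all cases, $\delta\ge\delta_0:=\eta/4$.

By Lemma 2 and $v\ge1/K$, the limiting fraction of players whose two highest payoffs against $z$ differ by at most $g$ is at most $K^3g$. Taking $g=\delta_0/(2K^3)$ gives $\operatorname{reg}\ge g\delta_0/2-o_P(1)$. This is (20) with $c_K=g\delta_0/8$. $\square$

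### 3.4 Noisy Introspection

We now identify the survivor. Let the shocks be Gumbel with scale $\tau=1/(\lambda\sqrt K)$. Then $\phi(h)=\psi(\lambda\sqrt K\,h)$, where $\psi(h)\propto(e^{h_1},\dots,e^{h_K})$. Payoffs against uniform play have standard deviation about $K^{-1/2}$, so $\lambda$ is the logit precision in these units.

**Definition 4** *The **noisy introspection** profile of $\Gamma$ is the first term of the sequence in $\Sigma$ that solves*
$$z_j=\phi\big(\beta^{2j}\,\bar\Gamma z_{j+1}\big),\qquad j\ge1.$$

This is the model of Goeree and Holt (2004) with telescoping factor $\beta^{-2}$. The $j$th map is $\ell\beta^{2j}\|\bar\Gamma\|$-Lipschitz, and the products of these constants tend to zero. So the sequence exists and is unique.

Truncating the recursion approximates each $z_j$ by schemes, uniformly in $n$ on the event $\|\bar\Gamma\|\le3\sqrt K$. Consequently, the conclusion of Lemma 2 also holds when some of the $y^l$ are among the $z_j$, and the overlaps $\langle z_j,z_l\rangle$ converge in probability to constants.

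Since $K$ will be large, we use the average total variation distance
$$d(x,z)=\frac1{2n}\sum_i\|x^i-z^i\|_1\le\sqrt K\,|x-z|.$$

**Theorem 3** *Fix $\lambda>0$ and $\beta\in(0,1)$, and let the shocks be Gumbel with scale $1/(\lambda\sqrt K)$.*

*(a) For every $\epsilon>0$, all sufficiently large $K$, and then all sufficiently large $n$, evolution enforces $E\,d(x(\Gamma),z_1(\Gamma))\le\epsilon$.*

*(b) The limit $D(\lambda,\beta)=\lim_K\lim_nE\,d\big(z_1,\phi(\bar\Gamma z_1)\big)$ exists, and*
$$\lim_{\beta\to1}D(\lambda,\beta)=\begin{cases}0&\text{if }\lambda\le e^{-1/2},\\ 1&\text{if }\lambda>e^{-1/2}.\end{cases}$$

*Proof. Step 1: two preliminaries.* Let $Z,Z'\in\mathbb R^K$ have i.i.d. centered Gaussian coordinate pairs, with variances $v,v'$ and covariance $w\ge0$. Put
$$\Psi_K(v,v',w)=K\,E[\psi(\lambda Z)\cdot\psi(\lambda Z')].$$
We claim that
$$\Psi_K\le e^{\lambda^2w},\qquad\text{and}\qquad\Psi_K\to e^{\lambda^2w}\text{ uniformly on compact sets as }K\to\infty.\tag{23}$$

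At $w=0$ we have $\Psi_K=1$. Gaussian interpolation gives $\partial_w\Psi_K=\lambda^2K\,E\operatorname{tr}(HH')$, where $H,H'$ are the Jacobians of $\psi$ at $\lambda Z,\lambda Z'$. These satisfy $0\preceq H\preceq\operatorname{diag}\psi(\lambda Z)$, and likewise for $H'$. Hence $\partial_w\Psi_K\le\lambda^2\Psi_K$, which proves the inequality.

Along any convergent sequence of parameters, the law of large numbers shows that $K\psi(\lambda Z)\cdot\psi(\lambda Z')$ converges in probability to the limit of $e^{\lambda^2w}$. Fatou's lemma and the inequality just proved give the convergence in (23).

Next, define numbers $F_m$, $m\ge0$, by the recursion
$$F_m=\exp\big(\lambda^2\beta^{2m}F_{m+2}\big),\tag{24}$$
started from a fixed value $A\ge0$ at an index that tends to infinity. For large $m$, the map in (24) sends $A$ into $[0,2]$ and is a $\frac12$-contraction of $[0,2]$. So the limits exist, are finite, and do not depend on $A$. They decrease in $m$.

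*Step 2: a recursion for overlaps.* Let $(G_t)$ and $(G'_t)$ be two chains as in Proposition 2, both started at $\Gamma$ and conditionally independent given $\Gamma$. An *object of order $j\ge1$* is a random profile $V_j$ equal either to $z_j(\Gamma)$ or to $x(G_{2j-2})$ with $x$ deep. Define $V'_l$ in the same way from the second chain.

Let $[Q^-_{jl},Q^+_{jl}]\subseteq[0,K]$ be the smallest closed interval whose distance from $K\langle V_j,V'_l\rangle$ tends to zero in mean, for all objects of orders $j$ and $l$.

By (4) and Proposition 2, each $V_j$ is, up to a vanishing error, a convex combination of conditional expectations of profiles $\phi(\bar AY)$, where
$$(A,Y)=\big(\beta^{2j}\Gamma,\ z_{j+1}(\Gamma)\big)\qquad\text{or}\qquad(A,Y)=\big(\beta G_{2j-1},\ Tx'(G_{2j-1})\big),\quad x'\text{ deep}.$$
In either case, $Y$ is a conditional expectation of an object of order $j+1$. The same holds for $V'_l$, with pairs $(A',Y')$.

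In all four combinations, corresponding entries of $A$ and $A'$ have covariance $\beta^{2(j+l)}$ and variances at most $1$. Lemma 2 gives
$$K\langle\phi(\bar AY),\phi(\bar A'Y')\rangle=\Psi_K\big(v,v',\beta^{2(j+l)}K\langle Y,Y'\rangle\big)+o_P(1),\tag{25}$$
with $v\le K|Y|^2$ and $v'\le K|Y'|^2$.

The two chains are conditionally independent, so the overlap of two of these conditional expectations is a conditional expectation of the overlap. By Jensen's inequality, $K\langle Y,Y'\rangle$ therefore lies asymptotically in $[Q^-_{j+1,l+1},Q^+_{j+1,l+1}]$. For the same reason, asymptotic bounds on (25) pass to $K\langle V_j,V'_l\rangle$. With (23), this gives
$$Q^+_{jl}\le\exp\big(\lambda^2\beta^{2(j+l)}Q^+_{j+1,l+1}\big).$$
Iterating from the bound $Q^+\le K$ yields $Q^+_{jl}\le F_{j+l}$ for every $K$.

In particular, $K|x|^2$ for deep $x$, and $K|z_j|^2$, are asymptotically at most $F_2$. So is $K|Tx|^2$, by Jensen's inequality. Thus $v$ and $v'$ in (25) lie asymptotically in a compact set that does not depend on $K$. By (23), there are $\epsilon_K\to0$ such that
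$$Q^-_{jl}\ge\exp\big(\lambda^2\beta^{2(j+l)}Q^-_{j+1,l+1}\big)-\epsilon_K .$$
Iterate this $k$ times from $Q^-\ge0$, let $K\to\infty$, and then let $k\to\infty$. We conclude that
$$Q^-_{jl}\to F_{j+l}\quad\text{and}\quad Q^+_{jl}\to F_{j+l}\qquad\text{as }K\to\infty.\tag{26}$$

*Step 3: part (a).* For deep $x$, both $x(\Gamma)$ and $z_1(\Gamma)$ are objects of order $1$ for either chain. So
$$\limsup_nE\big[K|x-z_1|^2\big]\le2\,(Q^+_{11}-Q^-_{11}).\tag{27}$$
The right side tends to zero as $K\to\infty$. Proposition 1 with $m=n$ gives (a).

*Step 4: part (b).* The logits of $\phi(\bar\Gamma z_1)$ and of $z_1$ are $\lambda\sqrt K\,\bar\Gamma z_1$ and $\lambda\sqrt K\beta^2\,\bar\Gamma z_2$. By Lemma 2, their joint law across players converges to that of $K$ i.i.d. centered Gaussian pairs $(Z,Z')$. By (24) and (26), as $K\to\infty$,
$$\operatorname{Var}Z\to\lambda^2F_2=\log F_0,\qquad\operatorname{Var}Z'\to\log F_2,\qquad\operatorname{Cov}(Z,Z')\to\log F_1 .$$
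For a pair with these limiting moments, the law of large numbers in $K$ gives
$$D(\lambda,\beta)=\frac12E\left|\frac{e^Z}{Ee^Z}-\frac{e^{Z'}}{Ee^{Z'}}\right|=2\Phi(\omega/2)-1,\qquad\omega^2=\operatorname{Var}(Z-Z')=\log\frac{F_0F_2}{F_1^2}.$$
Here $\Phi$ is the standard normal distribution function. The second equality is the formula for the total variation distance between two unit Gaussians whose means are $\omega$ apart.

Let $f(A)=e^{\lambda^2A}$. By (24), $\liminf_{\beta\to1}F_m\ge f^k(0)$ for every iterate $f^k$.

If $\lambda^2\le1/e$, then $f$ has a least fixed point $F^*$, with $f^k(0)\uparrow F^*$ and $F_m\le F^*$. Hence $F_0,F_1,F_2\to F^*$, and $\omega\to0$.

If $\lambda^2>1/e$, then $f$ has no fixed point, so $F_2\to\infty$. In that case
$$\omega\ge\lambda\sqrt{F_2}-\sqrt{\log F_2}\to\infty.\qquad\square$$

The same conclusions apply to fully rational players.

**Corollary 1** *The average game in which all rules are available has a Nash equilibrium. Under the respective hypotheses, the inequalities of Theorems 1, 2 and 3(a) hold for the behavior of every such equilibrium.*

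*Proof.* Equilibrium behaviors are the fixed points of $\mathcal B$. By the proof of Proposition 1, $\mathcal B$ maps the compact convex closure of $X_0$ continuously into $X_0$. Schauder's theorem gives a fixed point. Every fixed point lies in all the sets $X_m$, so (14) and (27) apply to it. The inequality of Theorem 2 was deduced from that of Theorem 1. $\square$

## 4 Conclusion

In large Gaussian polymatrix games with noisy perception, selection from a sufficiently rich list of rules leads to level-$k$ play. No cost of reasoning is needed, and rules that compute equilibria are allowed to compete. Equilibrium among rules and equilibrium within games come apart: by Corollary 1, the first rules out the second when $n$ is large.

The results have limits. They concern averages over players, and we do not bound the size of $R^*$, the required number of players, or the time that selection takes. The depth that Theorem 1 requires is large when perception is accurate, so the theorem does not by itself explain why experimental subjects stop after one or two steps. For fixed $K$ we characterize the form of surviving play but do not prove uniqueness.

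Two extensions seem of particular interest. The proof of Proposition 2 uses the independence of different players' payoffs. In zero-sum or common interest environments feedback may persist, and other rules may be selected. Our arguments also rely on there being many players, and they leave open which rules survive in two-player games with many strategies.

## References

[1] Bayati, M., and A. Montanari (2011) "The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing," *IEEE Transactions on Information Theory*, **57**: 764-785.

[2] Bolthausen, E. (2014) "An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model," *Communications in Mathematical Physics*, **325**: 333-366.

[3] Camerer, C., T.H. Ho, and J.K. Chong (2004) "A Cognitive Hierarchy Model of Games," *Quarterly Journal of Economics*, **119**: 861-898.

[4] Carlsson, H., and E. van Damme (1993) "Global Games and Equilibrium Selection," *Econometrica*, **61**: 989-1018.

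[5] Chatterjee, S. (2010) "Spin Glasses and Stein's Method," *Probability Theory and Related Fields*, **148**: 567-600.

[6] Condorelli, D., and M. Furlan (2024) "Deep Learning to Play Games," arXiv:2409.15197.

[7] Costa-Gomes, M., V. Crawford, and B. Broseta (2001) "Cognition and Behavior in Normal-Form Games: An Experimental Study," *Econometrica*, **69**: 1193-1235.

[8] Davidson, K.R., and S.J. Szarek (2001) "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, Amsterdam, 317-366.

[9] Galla, T., and J.D. Farmer (2013) "Complex Dynamics in Learning Complicated Games," *Proceedings of the National Academy of Sciences*, **110**: 1232-1236.

[10] Germano, F. (2004) "Stochastic Evolution of Rules for Playing Normal Form Games," Mimeo, Universitat Pompeu Fabra.

[11] Goeree, J.K., and C.A. Holt (2004) "A Model of Noisy Introspection," *Games and Economic Behavior*, **46**: 365-382.

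[12] Golden, D. (2026) "Low-Rank Payoffs and Limit Uniqueness in Global Games," arXiv:2607.23360.

[13] Lensberg, T., and K.R. Schenk-Hoppé (2021) "Cold Play: Learning across Bimatrix Games," *Journal of Economic Behavior and Organization*, **185**: 419-441.

[14] Mohlin, E. (2012) "Evolution of Theories of Mind," *Games and Economic Behavior*, **75**: 299-318.

[15] Morris, S., and H.S. Shin (2002) "Social Value of Public Information," *American Economic Review*, **92**: 1521-1534.

[16] Nagel, R. (1995) "Unraveling in Guessing Games: An Experimental Study," *American Economic Review*, **85**: 1313-1326.

[17] Nax, H.H., and J. Newton (2022) "Deep and Shallow Thinking in the Long Run," *Theoretical Economics*, **17**: 1501-1527.

[18] Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, Berlin.

[19] Sanders, J.B.T., J.D. Farmer, and T. Galla (2018) "The Prevalence of Chaotic Dynamics in Games with Many Players," *Scientific Reports*, **8**: 4902.

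[20] Sompolinsky, H., A. Crisanti, and H.J. Sommers (1988) "Chaos in Random Neural Networks," *Physical Review Letters*, **61**: 259-262.

[21] Stahl, D.O. (1993) "Evolution of Smart$_n$ Players," *Games and Economic Behavior*, **5**: 604-617.

[22] Stahl, D.O., and P.W. Wilson (1995) "On Players' Models of Other Players: Theory and Experimental Evidence," *Games and Economic Behavior*, **10**: 218-254.

[23] Subag, E. (2018) "Free Energy Landscapes in Spherical Spin Glasses," arXiv:1804.10576.
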